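\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lun}{L_{\mathrm{un}}^N}
\newcommand{\Lhat}{\widehat{L}_{\mathrm{un}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}

\title{About benign overfitting in contrastive unsupervised representation learning}
\author{Claude}
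\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contrastive learning, a constant fraction of the negative samples belong to the class of their anchor. An overparametrized encoder trained to zero loss has to memorize all of them. Its contrastive loss therefore cannot generalize, and guarantees that go through this loss do not apply to it.
We prove that this overfitting is benign. We consider a wide deep ReLU encoder with a large output dimension, trained by gradient descent without regularization on $n$ fixed tuples, drawn from separated classes of any fixed dimension $p\geq 1$. Its training loss tends to zero and its population contrastive loss tends to infinity. Yet a linear classifier built from one label per class has error $\widetilde O(n^{-p/(4p+4)})$.
The proof rests on a new generalization bound for interpolating encoders of minimum norm, which holds for general kernels.
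\end{abstract}

\section{Introduction}
\label{sec:intro}

This work studies what a \emph{contrastive} encoder has learned once its training loss has been driven to zero.
Contrastive methods \citep{oord2018,chen2020} train an encoder so that each \emph{anchor} is more similar to a related \emph{positive} sample than to independent \emph{negative} samples. The encoder is then reused for classification with few labels.

The usual explanation of their success has three steps. Optimization makes the empirical contrastive loss small, generalization carries this over to the population loss, and an inequality such as that of \citet{saunshi2019} turns the population loss into a classification guarantee.
\citet{merad2020} worked on the first and the last step. In particular, they showed that gradient descent on a single overparametrized deep ReLU encoder makes the loss on a fixed training set arbitrarily small, under a condition on the norms of its outputs. They left open the problem of joining the two ends, that is, of proving that the encoder obtained in this way is useful for classification.

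The difficulty is that the middle step is false for this encoder. Negatives are drawn without labels, so a constant fraction of them come from the class of the anchor. In such a \emph{collision}, the positive and the negative are exchangeable, and the order that the loss asks for is pure noise. An encoder with vanishing training loss has memorized this noise, at points spread over the whole support of the data. The problem is thus one of \emph{benign overfitting} \citep{bartlett2020}. Supervised regression gives little reason for optimism here, since wide ReLU networks that fit noise in fixed dimension are inconsistent \citep{haas2023}.

We give a positive answer, in two parts.
In Section~\ref{sec:stat}, we bound the downstream error of the encoders of minimum norm that fit all the training comparisons, collisions included (Theorem~\ref{thm:stat}). The bound holds for general kernels. It gains a polynomial factor over uniform convergence on a norm ball, which we show to be always vacuous here.
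In Section~\ref{sec:gd}, we deduce an end-to-end guarantee for gradient descent on the architecture and objective of \citet{merad2020} (Theorem~\ref{thm:main}). For separated classes of dimension $p$ and a sufficiently overparametrized encoder, long training leads to
\[
 \text{training loss}\to 0,\qquad \text{population loss}\to\infty,\qquad
 \text{classification error}=\widetilde O\big(n^{-\frac{p}{4p+4}}\big).
\]
The classifier uses a single label per class. There is no early stopping, weight decay or correction for collisions, and nothing is assumed about the training trajectory.
The algorithm matters: we also exhibit an interpolating encoder, whose norm is minimal up to logarithmic factors, on which this classifier does no better than a constant guess.

\section{Related work}

The latent class model that we use is due to \citet{saunshi2019}. The dependence of their bounds on the number of negatives was refined by \citet{merad2020}, \citet{ash2022} and \citet{bao2022}. \citet{awasthi2022} describe the population minimizers for disjoint classes, and \citet{chuang2020} modify the loss to compensate for collisions.
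Finite sample guarantees for various contrastive models appear in \citet{haochen2021}, \citet{lei2023}, \citet{lin2025}, \citet{li2026} and \citet{hieu2026}. These analyses control a population contrastive loss, which diverges for the encoders studied below. \citet{saunshi2022} argue on different grounds that the value of the loss cannot by itself explain downstream performance.

On the optimization side, \citet{wen2020} and \citet{merad2020} build on \citet{allen2019} to minimize the training loss, with two encoders and one encoder respectively. \citet{wen2021} analyze feature learning in a sparse coding model. That memorization can coexist with good representations was observed experimentally by \citet{anagnostidis2023} and \citet{wang2024}. We are not aware of an earlier proof of downstream consistency for an encoder that interpolates the collisions.

In regression, interpolation with Laplace, Sobolev and ReLU tangent kernels is inconsistent in fixed dimension \citep{rakhlin2019,buchholz2022,haas2023}. \citet{haas2023} restore consistency by adding spikes to the kernel, while we keep the standard one. The comparison is only an analogy. Classification is known to be more forgiving than regression \citep{shamir2022}, and collisions are a special kind of noise, since an ideal encoder is indifferent to them. Our proof relies on this last property. The failure of uniform convergence for interpolating predictors was discussed by \citet{nagarajan2019}.

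Finally, we use results on the implicit bias of gradient methods. \citet{gunasekar2018} relate factorized gradient descent on the exponential loss to a nuclear norm margin, assuming that iterates and gradients converge in direction. \citet{chizat2020} obtain global margin maximization for infinitely wide two-layer networks under similar assumptions. We follow the idea of these works, and rely on \citet{lyu2020} and \citet{ji2020} to verify the required convergence.

\section{Memorizing collisions preserves supervised performance}
\label{sec:stat}

Let $\cC$ be a finite set of at least two latent classes, with probabilities $\rho(c)>0$ and distributions $\cD_c$ on a space $\cX$. A tuple with $N\geq1$ negatives is generated by drawing $c,c_1,\dots,c_N$ independently from $\rho$, and then drawing independently $x,x^+\sim\cD_c$ and $x_j^-\sim\cD_{c_j}$. The $j$-th negative is a collision if $c_j=c$. The tuple is \emph{clean} if it contains no collision.
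We observe $n\geq2$ independent tuples $(x_i,x_i^+,x_{i1}^-,\dots,x_{iN}^-)$ without their classes. For $a=(i,j)$, we write $\omega_a=(x_i,x_i^+,x_{ij}^-)$.

\paragraph{Unsupervised contrastive loss.}
The \emph{margin} of an encoder $f:\cX\to\R^d$ on a triplet $\omega=(x,x^+,x^-)$ is $\gamma_f(\omega)=f(x)^T(f(x^+)-f(x^-))$. The training loss is
\begin{equation}
\label{eq:loss}
 \Lhat(f)=\sum_{i=1}^n\log\Big(1+\sum_{j=1}^N e^{-\gamma_f(\omega_{ij})}\Big),
\end{equation}
and the population loss $\Lun(f)$ is the expectation of one term on a fresh tuple. The margin of a fresh collision has a symmetric law. By convexity, every encoder therefore satisfies $\Lun(f)\geq\tau\log2$, where $\tau=\sum_c\rho(c)^2$.

\paragraph{One-shot classifier.}
When $d$ is large, a linear classifier fitted on many labels may succeed even on an untrained encoder. We therefore use a more demanding criterion. One labeled point $x_{c'}\sim\cD_{c'}$ is drawn for each class, and $x$ is assigned to the class that maximizes $f(x)^Tf(x_{c'})$. This is the mean classifier of \citet{saunshi2019}, with each mean replaced by one sample. Its error, averaged over the labeled points, is
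\[
 \Err(f)=\Proba\Big(f(x)^Tf(x_c)\leq\max_{c'\neq c}f(x)^Tf(x_{c'})\Big),\qquad c\sim\rho,\quad x\sim\cD_c .
\]
With $P_{cc'}=\cD_c\otimes\cD_c\otimes\cD_{c'}$, a union bound gives
\begin{equation}
\label{eq:union}
 \Err(f)\leq\sum_{c\neq c'}\rho(c)P_{cc'}(\gamma_f\leq0)\leq\cR(f):=\sum_{c\neq c'}\rho(c)P_{cc'}(\gamma_f<1/2).
\end{equation}

\paragraph{Kernel encoders.}
Let $\varphi$ be a measurable map from $\cX$ to the unit ball of a separable Hilbert space $H$. In this section, encoders have the form $f=F\varphi$ with $F:H\to\R^d$ linear. For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert--Schmidt norm and inner product, and $\|\cdot\|_{\op}$ is the operator norm.

\begin{assumption}
\label{ass:features}
The feature map has the following two properties.
\begin{enumerate}
\item[(a)] There are vectors $\chi_c\in H$ such that, for all $c,c'\in\cC$, one has $\langle\chi_c,\varphi(x)\rangle=\mathbf 1\{c=c'\}$ for $\cD_{c'}$-almost every $x$. We set $\Gamma=\sum_c\|\chi_c\|^2$.
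\item[(b)] There are $\beta\geq0$ and $C_0\geq1$ such that, for every $J\geq1$, some subspace $E_J$ of dimension at most $J$ satisfies $\dist(\varphi(x),E_J)^2\leq C_0J^{-\beta}$ for all $x\in\cX$.
\end{enumerate}
\end{assumption}

Part (a) says that the features can represent the classes. Part (b) always holds with $\beta=0$. We set $\eta=1/(2+2\beta)$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $\rho,N,\Gamma,\beta$ and $C_0$.

The margins depend on $F$ only through $K=F^TF$, and $\tr K=\|F\|^2$. Accordingly, we write $\gamma_K(\omega)=\langle\varphi(x),K(\varphi(x^+)-\varphi(x^-))\rangle$ and $\cR(K)$. We have $\gamma_K(\omega_a)=\langle M_a,K\rangle$, where $M_a$ is the symmetric part of $\varphi(x_i)(\varphi(x_i^+)-\varphi(x_{ij}^-))^T$, so that $\|M_a\|\leq2$.
We say that $K\succeq0$ \emph{interpolates} if all its training margins are at least $1$. The interpolating encoders of minimum norm are described by the semidefinite program
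\begin{equation}
\label{eq:primal}
 V=\min\big\{\tr K\;:\;K\succeq0,\ \langle M_a,K\rangle\geq1\text{ for all }a\big\}.
\end{equation}
When $V<\infty$, we measure the cost of interpolation by the integer $r=\lceil V^{1/(1+\beta)}\rceil$.

\subsection{Inequalities for all interpolating encoders}

A class of real functions \emph{shatters} $\omega_1,\dots,\omega_s$ if there are levels $t_1,\dots,t_s$ such that, for every $\sigma\in\{\pm1\}^s$, some function $g$ of the class satisfies $\sigma_i(g(\omega_i)-t_i)\geq1/32$ for all $i$. The largest such $s$ is its fat-shattering dimension, denoted by $\fat$.
For a subspace $U\subset H$ with orthogonal projector $Q$, let $Q^\perp=I-Q$ and
\[
 \cK(R,\Delta,U)=\big\{K\succeq0\;:\;\tr K\leq R,\ \tr(Q^\perp K)\leq\Delta\big\}.
\]
These are the encoders of squared norm at most $R$ that spend at most $\Delta$ outside $U$.

\begin{lemma}
\label{lem:fat}
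Grant Assumption~\ref{ass:features}(b), and let $\dim U\leq u$ with $u\geq1$. If the functions $\gamma_K$ with $K\in\cK(R,\Delta,U)$ shatter $s\geq2$ triplets, then
\[
 \frac{s}{\log s}\lesssim u+R^{\frac1{1+\beta}}u^{1-\eta}+(R\Delta)^{\frac1{1+\beta}} .
\]
\end{lemma}

All proofs are in the appendix. Taking $\Delta=R$ in Lemma~\ref{lem:fat} covers the whole ball $\{\tr K\leq R\}$. For $R=V$, this leads to a uniform generalization bound of order $r^2\log^3n/n$. That bound can never tend to zero, because it would apply to the collisions as well.

\begin{proposition}
\label{prop:lower}
Grant Assumption~\ref{ass:features}(b). With probability $1-O(1/n)$,
\[
 V\gtrsim\big(n/\log^3n\big)^{(1+\beta)/2}.
\]
\end{proposition}

In other words, $r$ is at least of order $\sqrt n$, up to logarithmic factors. A useful bound has to treat the clean tuples differently from the collisions, although \eqref{eq:primal} does not know which are which.

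\subsection{Guarantees for encoders of minimum norm}

The difference between the two kinds of tuples shows up in the dual problem. If \eqref{eq:primal} is feasible, it is strictly feasible on the finite dimensional span of the training features. Semidefinite duality then gives
\begin{equation}
\label{eq:dual}
 V=\max\Big\{\sum_a\alpha_a\;:\;\alpha\geq0,\ \sum_a\alpha_aM_a\preceq I\Big\}.
\end{equation}
The ideal encoder $K_*=\sum_c\chi_c\chi_c^T$ has, almost surely, margin $0$ on collisions and margin $1$ on all other triplets. Pairing the constraint of \eqref{eq:dual} with $K_*$ shows that every feasible $\alpha$ satisfies
\begin{equation}
\label{eq:mass}
 \sum_{a\text{ in a clean tuple}}\alpha_a\leq\Big\langle\sum_a\alpha_aM_a,K_*\Big\rangle\leq\Gamma .
\end{equation}
So the clean tuples carry a bounded dual mass, while the total mass $V$ grows polynomially with $n$.

We use this to locate the solutions with the help of only a few clean tuples. For a set $S$ of clean tuples, consider \eqref{eq:primal} after deleting all the clean tuples outside $S$. Let $V_S$ be its value. When $V_S<\infty$, let $\alpha^S$ be its dual solution of smallest Euclidean norm, and let $U_S$ be spanned by the eigenvectors of $\sum_a\alpha_a^SM_a$ with eigenvalue larger than $1/2$. The subspace $U_S$ does not depend on the deleted tuples.

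\begin{lemma}
\label{lem:local}
Grant Assumption~\ref{ass:features}. Almost surely on the event $V<\infty$, there is a set $S$ of at most $r$ clean tuples such that $\dim U_S\leq(1+4C_0)r$, and such that every interpolating $K$ with $\tr K\leq(1+r^{-1/2})V$ belongs to
\[
 \cK\big(2r^{1+\beta},\,(2+4\Gamma)r^{1/2+\beta},\,U_S\big).
\]
\end{lemma}

The set $S$ is found by Maurey's sampling argument \citep{pisier1981}, and it is used as in sample compression \citep{littlestone1986}. It does not determine the solution. It only confines it to a class that Lemma~\ref{lem:fat} shows to be polynomially smaller than the ball. This gives the main result of this section.

\begin{theorem}
\label{thm:stat}
Grant Assumption~\ref{ass:features}. With probability $1-O(1/n)$, if $V<\infty$, then every interpolating $K$ with $\tr K\leq(1+r^{-1/2})V$ satisfies
\[
 \cR(K)\lesssim\frac{r^{2-\eta}\log^3n}{n}.
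\]
By \eqref{eq:union}, the same bound holds for the one-shot error of any encoder $F\varphi$ with $F^TF=K$.
\end{theorem}

The gain over uniform convergence is the factor $r^{-\eta}$. For arbitrary bounded features that represent the classes, we may take $\beta=0$. The error is then $\widetilde O(V^{3/2}/n)$, which is small for $V$ up to about $n^{2/3}$, while uniform convergence stops at $\sqrt n$. For general $\beta$, if Proposition~\ref{prop:lower} is tight up to logarithmic factors, the error is $\widetilde O(n^{-\eta/2})$. The next section shows that this is the case for ReLU networks.

\section{Benign overfitting of gradient descent for contrastive learning}
\label{sec:gd}

\paragraph{Deep neural network encoder.}
We use the network of \citet{allen2019} and \citet{merad2020}, with depth $L\geq1$ and width $m$. For a unit vector $x\in\R^{d_x}$,
\[
 h_0=(Ax)_+,\qquad h_l=(W_lh_{l-1})_+\quad(1\leq l\leq L),\qquad f(x)=Bh_L .
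\]
The entries of $A\in\R^{m\times d_x}$ and $W_l\in\R^{m\times m}$ are initialized as $\mathcal N(0,2/m)$, and those of $B\in\R^{d\times m}$ as $\mathcal N(0,1/d)$, all independently. The weights $\theta=(W_1,\dots,W_L)$ are trained by gradient descent on \eqref{eq:loss}, with learning rate $2d\nu/(Lm)$ for some $\nu>0$. The encoder \emph{at time $T$} is the one obtained after $\lfloor T/\nu\rfloor$ steps.

\paragraph{Data distribution.}
We ask that the classes be separated and have some fixed dimension.

\begin{assumption}
\label{ass:data}
The supports of the $\cD_c$ are pairwise disjoint compact subsets of the unit sphere, with union $\cX$. There are $p\geq1$ and $C_1$ such that, for every $t\in(0,1]$, each $\cD_c$ gives mass at most $C_1t^p$ to any ball of radius $t$, and $\cX$ can be covered by at most $C_1t^{-p}$ such balls.
\end{assumption}

Bounded densities on disjoint compact submanifolds of dimension $p$ are an example. The classes may be intertwined, so that points of the same class need not be closer to each other than to other classes. From now on, hidden constants may depend on the data distribution, $N$ and $L$.

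\paragraph{Tangent kernel.}
Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$. Set $\Sigma_0=\kappa_1$ and $\Sigma_l=\kappa_1\circ\Sigma_{l-1}$. The normalized tangent kernel of the network \citep{jacot2018} is $k(x^Tx')$, where
\begin{equation}
\label{eq:ntk}
 k(u)=\frac1L\sum_{l=1}^L\Sigma_{l-1}(u)\prod_{l'=l}^L\kappa_0\big(\Sigma_{l'-1}(u)\big).
\end{equation}
From now on, $\varphi$ is a feature map of this kernel.

\begin{lemma}
\label{lem:kernel}
Under Assumption~\ref{ass:data}, the map $\varphi$ is continuous and satisfies Assumption~\ref{ass:features} with $\beta=1/p$. The features of distinct points are linearly independent.
\end{lemma}

\begin{lemma}
\label{lem:cost}
Grant Assumption~\ref{ass:data} and let $\xi\in(0,1)$. With probability at least $1-\xi-O(1/n)$, there is a scalar encoder $f=\langle w,\varphi\rangle$ that interpolates, is positive everywhere, and satisfies
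\[
 V\leq\|w\|^2\lesssim\xi^{-1/2}\,n^{(1+1/p)/2}\log n .
\]
\end{lemma}

The construction uses the fact that margins are quadratic in the encoder. If a function $g$ ranks each positive above its negatives, then so does $\Lambda+g/\Lambda$ for a large constant $\Lambda$, and its margins are close to $g(x^+)-g(x^-)$. For the best $\Lambda$, its squared norm is of order $\|g\|$ instead of $\|g\|^2$.

Lemma~\ref{lem:cost} matches Proposition~\ref{prop:lower} up to logarithmic factors. It also provides a counterexample. Since this encoder is scalar and positive, the one-shot prediction does not depend on $x$, and $\Err(f)\geq1-\max_c\rho(c)$. Its multiples nevertheless have arbitrarily small training loss. Thus neither a small training loss nor a norm within logarithmic factors of the minimum implies a downstream guarantee, and we need to know precisely where gradient descent goes.

\begin{proposition}
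\label{prop:bias}
Suppose that the features of the $(N+2)n$ training points are linearly independent, with span $H_X$. Let $F_t:H_X\to\R^d$ follow the gradient flow of $F\mapsto\Lhat(F\varphi)$ from an injective $F_0$. Then $\Lhat(F_t\varphi)\to0$, $\|F_t\|\to\infty$, and $F_t/\|F_t\|$ converges to a limit $\bar F$ such that $V\bar F^T\bar F$ solves \eqref{eq:primal}.
\end{proposition}

Here, maps defined on $H_X$ are extended by zero on $H_X^\perp$. We can now state our main result.

\begin{theorem}
\label{thm:main}
Grant Assumption~\ref{ass:data}, and fix $N\geq1$, $L\geq1$ and $\xi\in(0,1)$. There are constants $C$ and $n_0$ such that, for $n\geq n_0$ and $d\geq(N+2)n$, the following holds with probability at least $1-\xi$ over the training set.

For every $\epsilon>0$ and every sufficiently large $T$, there are $m_0$ and $\nu_0>0$ such that, if $m\geq m_0$ and $\nu\leq\nu_0$, the encoder $f$ at time $T$ satisfies
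\[
 \Lhat(f)\leq\epsilon,\qquad \Lun(f)\geq\frac1\epsilon,\qquad \Err(f)\leq C\,n^{-\frac p{4p+4}}\log^5n,
\]
with probability at least $1-\epsilon$ over the initialization.
\end{theorem}

The first inequality is the type of conclusion reached by \citet{merad2020}. The second shows that it cannot be combined with their bounds on the supervised loss, or with any bound that diverges with the population contrastive loss. The third shows that the trained encoder is nonetheless consistent for classification. The bound on the error does not depend on $\epsilon$ or $T$, so it persists however long the encoder is trained, provided that the network is wide enough and the step small enough. Its exponent is at least $1/8$ in every dimension, although the constant $C$ depends on the geometry of the classes.

\section{Conclusion}

A contrastive encoder can memorize every false negative, have an arbitrarily large population loss, and still classify from one label per class. The reason is that the classes can be separated at a bounded cost without changing the margin of any collision. This bounds the dual mass of the clean tuples, and leaves an encoder of minimum norm too little freedom to memorize them.

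Theorem~\ref{thm:main} has several limitations. It concerns the kernel regime, it requires an output dimension linear in $n$, and it gives no explicit bounds on the training time, width or step size. It controls the classification error and not the supervised cross-entropy, and we do not claim that the rate is optimal. The proof uses only clean tuples, so the constants grow exponentially with $N$. The cases of a fixed output dimension, of negatives shared within a batch, and of overlapping classes remain open.

\appendix

\section{Proofs for Section~\ref{sec:stat}}

We use two known results. The first is the margin bound of \citet{shawe1998}, in the form of Theorem~1 of \citet{bartlett1998} applied to $g-1/2$ with margin $1/2$. Consider a class with $\fat\leq D$, where $D\geq1$, and $s\geq2$ independent samples from a law $P$. For $\xi<1/2$, with probability at least $1-\xi$, every $g$ in the class that is at least $1$ on all the samples satisfies
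\begin{equation}
\label{eq:margin}
 P(g<1/2)\lesssim\frac{D\log^2s+\log(1/\xi)}{s},
\end{equation}
with a universal constant. The second is Theorem~4.1.1 of \citet{tropp2015}. For fixed $s\times s$ matrices $Y_i$ and independent standard Gaussian variables $g_i$,
\begin{equation}
\label{eq:tropp}
 \E\Big\|\sum_ig_iY_i\Big\|_{\op}\leq\sqrt{2v\log(2s)},\qquad
 v=\max\Big\{\Big\|\sum_iY_iY_i^T\Big\|_{\op},\Big\|\sum_iY_i^TY_i\Big\|_{\op}\Big\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fat}]
We may assume that $s\geq16u$. Let $(x_i,x_i^+,x_i^-)_{i\leq s}$ be the shattered triplets. Set $a_i=\varphi(x_i)$, $b_i=\varphi(x_i^+)-\varphi(x_i^-)$, and $Y(z)=\sum_iz_ia_ib_i^T$ for $z\in\R^s$.
Shattering with the signs of $z$, and with the opposite signs, gives $K,K'$ in the class such that $\langle K-K',Y(z)\rangle\geq\|z\|_1/16$.
Every $K$ in the class satisfies $\|Q^\perp K\|^2\leq\|K\|_{\op}\tr(Q^\perp K)\leq R\Delta$. Since $K=QKQ+Q^\perp K+QKQ^\perp$, we obtain
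\begin{equation}
\label{eq:shatter}
 \frac{\|z\|_1}{32}\leq R\,\|QY(z)Q\|_{\op}+2\sqrt{R\Delta}\,\|Y(z)\|\qquad\text{for all }z\in\R^s .
\end{equation}
We make each term on the right small by imposing at most $s/4$ linear conditions on $z$.

\emph{The Hilbert--Schmidt term.} We use a hyperbolic cross approximation \citep{dung2018}. Let $P_0=0$, and let $P_j$ project onto $E_1+E_2+E_4+\dots+E_{2^{j-1}}$, which has dimension less than $2^j$. Then $\|P_j^\perp a_i\|^2$ and $\|P_j^\perp b_i\|^2$ are $O(2^{-j\beta})$ for all $j\geq0$. Let $h\geq1$ be the largest integer with $h2^h\leq s/4$, so that $2^h\gtrsim s/\log s$. The linear map
\[
 \Phi(Y)=\sum_{j=1}^h(P_j-P_{j-1})YP_{h-j}
\]
has rank at most $h2^h\leq s/4$. Moreover,
\[
 a_ib_i^T-\Phi(a_ib_i^T)=\sum_{j=1}^h(P_j-P_{j-1})a_i\,(P_{h-j}^\perp b_i)^T+P_h^\perp a_i\,b_i^T .
\]
These $h+1$ terms are orthogonal, and each has squared norm $O(2^{-h\beta})$. Hence
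\begin{equation}
\label{eq:cross}
 \|a_ib_i^T-\Phi(a_ib_i^T)\|^2\lesssim s^{-\beta}\log^{1+\beta}s .
\end{equation}

\emph{The operator norm term.} Let $J=\lfloor s/(16u)\rfloor\geq s/(32u)$, and let $Q_1$ project onto $U\cap E_J^\perp$. Then $\|Q_1a_i\|^2$ and $\|Q_1b_i\|^2$ are $O(J^{-\beta})$. The positive operator $\sum_iQ_1(a_ia_i^T+b_ib_i^T)Q_1$ on $U\cap E_J^\perp$ thus has trace $O(sJ^{-\beta})$. Remove its $J$ leading eigenvectors, or all of them if there are fewer, and let $Q_2$ project onto the remaining subspace. We get
\begin{equation}
\label{eq:q2}
 \|Q_2a_i\|^2+\|Q_2b_i\|^2\lesssim J^{-\beta},\qquad
 \Big\|\sum_iQ_2(a_ia_i^T+b_ib_i^T)Q_2\Big\|_{\op}\lesssim sJ^{-1-\beta}.
\end{equation}
The range of $Q_2$ has codimension at most $2J$ in $U$. The map $Y\mapsto QYQ-Q_2YQ_2$ therefore has rank at most $4Ju\leq s/4$.

\emph{Choice of $z$.} The conditions $\Phi(Y(z))=0$ and $QY(z)Q=Q_2Y(z)Q_2$ define a subspace of $\R^s$ of dimension at least $s/2$. Let $\Pi$ be its projector, and let $z=\Pi g$ with $g$ standard Gaussian. Then
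\[
 \E\|z\|_1=\sqrt{2/\pi}\sum_i\Pi_{ii}^{1/2}\geq\sqrt{2/\pi}\,\tr\Pi\gtrsim s .
\]
Since $z=\E[g\mid z]$, Jensen's inequality and \eqref{eq:cross} give
\[
 \E\|Y(z)\|\leq\E\|Y(g)-\Phi(Y(g))\|\lesssim\big(s^{1-\beta}\log^{1+\beta}s\big)^{1/2}.
\]
The operators $Q_2a_ib_i^TQ_2$ act between two fixed spaces of dimension at most $s$. By \eqref{eq:q2}, inequality \eqref{eq:tropp} applies to them with $v\lesssim sJ^{-1-2\beta}$. Jensen's inequality again gives
\[
 \E\|QY(z)Q\|_{\op}\leq\E\|Q_2Y(g)Q_2\|_{\op}\lesssim\big(u^{1+2\beta}s^{-2\beta}\log s\big)^{1/2}.
\]
Taking expectations in \eqref{eq:shatter}, we find that either $s^{1+\beta}\lesssim Ru^{1/2+\beta}\log^{1/2}s$ or $s^{1+\beta}\lesssim R\Delta\log^{1+\beta}s$. Since $(1/2+\beta)/(1+\beta)=1-\eta$, the claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume that $n$ is large. Let $R=(\epsilon_0n/\log^3n)^{(1+\beta)/2}$ for a small constant $\epsilon_0$. By Lemma~\ref{lem:fat} with $U=\{0\}$, $u=1$ and $\Delta=R$, the ball $\{K\succeq0:\tr K\leq R\}$ has $\fat\lesssim\epsilon_0n/\log^2n$.

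With probability at least $1-e^{-\tau n/8}$, at least $\tau n/2$ of the triplets $\omega_{i1}$ are collisions. Given their indices, they are independent, with a common law $P$ that is invariant under exchanging $x^+$ and $x^-$. Hence $P(\gamma_K<1/2)\geq1/2$ for every $K$. On the other hand, \eqref{eq:margin} with $\xi=1/n$ gives $P(\gamma_K<1/2)\lesssim\epsilon_0+\log n/n$ for every interpolating $K$ in the ball. If $\epsilon_0$ is small enough, there is no such $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\alpha$ solve \eqref{eq:dual}. By \eqref{eq:mass}, its mass $\mu$ on the clean tuples is at most $\Gamma$. If $\mu=0$, set $S=\emptyset$ and $\alpha'=\alpha$. Otherwise, draw $r$ indices independently among those of the clean tuples, with probabilities $\alpha_a/\mu$. Define $\alpha'$ by keeping $\alpha$ on the other tuples, and by replacing it on the clean tuples with a mass $\mu/r$ for each draw. Then $\sum_a\alpha'_a=V$ and $\E\alpha'=\alpha$. Since $\|M_a\|\leq2$,
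\[
 \E\Big\|\sum_a(\alpha'_a-\alpha_a)M_a\Big\|^2\leq\frac{4\Gamma^2}{r}.
\]
Fix an outcome where the squared norm is at most this bound, and let $S$ consist of the tuples that were drawn. Then $\alpha'/(1+2\Gamma r^{-1/2})$ is dual feasible for the reduced problem. Therefore
\[
 (1-2\Gamma r^{-1/2})V\leq V_S\leq V\leq r^{1+\beta}.
\]

Let $G=\sum_a\alpha_a^SM_a$, and let $Q$ project onto $U_S$. Since $G\preceq I$, we have $I-G\succeq Q^\perp/2$. An interpolating $K$ satisfies $\langle G,K\rangle\geq\sum_a\alpha_a^S=V_S$. If also $\tr K\leq(1+r^{-1/2})V$, then $\tr K\leq2r^{1+\beta}$ and
\[
 \tr(Q^\perp K)\leq2\langle I-G,K\rangle\leq2(\tr K-V_S)\leq(2+4\Gamma)r^{1/2+\beta}.
\]

Finally, let $Q'$ project onto $U_S\cap E_r^\perp$, so that $\tr Q'\geq\dim U_S-r$. Assumption~\ref{ass:features}(b) gives $\|Q'\varphi(x)\|^2\leq C_0r^{-\beta}$, hence $\tr(Q'M_a)\leq2C_0r^{-\beta}$ for every $a$. It follows that
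\[
 \tfrac12\tr Q'\leq\tr(Q'G)\leq2C_0r^{-\beta}V_S\leq2C_0r,
\]
and so $\dim U_S\leq(1+4C_0)r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
A tuple is clean with probability $\pi_0=\sum_c\rho(c)(1-\rho(c))^N>0$. With probability at least $1-e^{-\pi_0n/8}$, the number $s$ of clean tuples is at least $\pi_0n/2$. We work on this event, with $n$ large. Condition on the indices of the clean tuples and on all the other tuples. The clean tuples are then independent, and the first triplet of each has law
\[
 P=\frac1{\pi_0}\sum_{c\neq c'}\rho(c)\rho(c')(1-\rho(c))^{N-1}P_{cc'} .
\]
In particular, $\cR(K)\lesssim P(\gamma_K<1/2)$ for every $K$.

Fix an integer $1\leq\ell\leq s/2$ and a set $S$ of at most $\ell$ clean indices, and condition further on the tuples in $S$. This determines $V_S$ and $U_S$. If $V_S<\infty$ and $\dim U_S\leq(1+4C_0)\ell$, consider
\[
 \cK_{\ell,S}=\cK\big(2\ell^{1+\beta},(2+4\Gamma)\ell^{1/2+\beta},U_S\big).
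\]
Since $(3/2+2\beta)/(1+\beta)=2-\eta$, Lemma~\ref{lem:fat} shows that this class has $\fat\lesssim\ell^{2-\eta}\log n$. There remain at least $s/2$ clean tuples, whose first triplets are still independent with law $P$. Apply \eqref{eq:margin} to them with $\xi=n^{-2}(n+1)^{-\ell}$. Outside an event of probability $\xi$, every interpolating $K\in\cK_{\ell,S}$ satisfies
\begin{equation}
\label{eq:each}
 P(\gamma_K<1/2)\lesssim\frac{\ell^{2-\eta}\log^3n+\ell\log n}{n}\lesssim\frac{\ell^{2-\eta}\log^3n}{n}.
\end{equation}
For each $\ell$ there are at most $(n+1)^\ell$ sets $S$. So \eqref{eq:each} holds for all these pairs $(\ell,S)$ at once, with probability at least $1-1/n$.

If $r\leq s/2$, Lemma~\ref{lem:local} places every $K$ of the statement in one of the classes $\cK_{r,S}$, and \eqref{eq:each} concludes. If $r>s/2$, the claim is trivial, because $\cR(K)\leq|\cC|$ and $r^{2-\eta}\geq r\gtrsim n$.
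\end{proof}

\section{Proofs for Section~\ref{sec:gd}}

We start with two properties of the kernel \eqref{eq:ntk}. The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients that sum to one. The same is then true of $k(u)=\sum_{j\geq0}k_ju^j$, and we may take $\varphi(x)=(\sqrt{k_j}\,x^{\otimes j})_{j\geq0}$.
Since $\kappa_1'=\kappa_0$, the series of $\arcsin$ shows that $\kappa_1(u)=1/\pi+u/2+\cdots$ has coefficients of order $j^{-5/2}$ in every even degree $j\geq2$. Coefficient by coefficient, the term $l=1$ of \eqref{eq:ntk} dominates a positive multiple of $\kappa_1^2$. Hence
\begin{equation}
\label{eq:coef}
 k_j\gtrsim(1+j)^{-5/2}\qquad\text{for all }j\geq0 .
\end{equation}
The second property is
\begin{equation}
\label{eq:holder}
 1-k(u)\lesssim\sqrt{1-u}\quad\text{on }[-1,1],\qquad 1-k(u)\gtrsim\sqrt{1-u}\quad\text{on }[0,1].
\end{equation}
For the upper bound, note that $\kappa_1(u)\geq\max(u,0)$. Every factor in \eqref{eq:ntk} thus lies in $[0,1]$ and is at least $1-\arccos u$, so that $1-k(u)\leq(L+1)\arccos u$. For the lower bound, $\kappa_1'\geq1/2$ on $[0,1]$ gives $\arccos\kappa_1(u)\geq\sqrt{2(1-\kappa_1(u))}\geq\sqrt{1-u}$. The term $l=1$ then gives $1-k(u)\geq\sqrt{1-u}/(\pi L)$.

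\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
By \eqref{eq:holder}, $\|\varphi(x)-\varphi(x')\|^2\lesssim\|x-x'\|$. Cover $\cX$ by at most $J$ balls of radius $O(J^{-1/p})$, pick a point of $\cX$ in each, and let $E_J$ be the span of their features. This proves part (b) of Assumption~\ref{ass:features}.

Next, consider the kernel $\tilde k(x,x')=\int_1^\infty t^{-3}e^{-t\|x-x'\|^2/2}dt$ on $\R^{d_x}$. At frequency $y$, its Fourier transform is proportional to
\[
 \int_1^\infty t^{-3-d_x/2}e^{-\|y\|^2/(2t)}dt\gtrsim(1+\|y\|^2)^{-2-d_x/2}.
\]
Its reproducing kernel Hilbert space therefore contains all smooth functions with compact support. On the sphere, $\tilde k$ is a power series in $x^Tx'$ with coefficients $\frac1{j!}\int_1^\infty t^{j-3}e^{-t}dt\lesssim(1+j)^{-3}$. By \eqref{eq:coef}, $Ck-\tilde k$ is a positive semidefinite kernel on the sphere for some $C$. The restriction and inclusion theorems of \citet{aronszajn1950} now show that every smooth function coincides on the sphere with $\langle\chi,\varphi\rangle$ for some $\chi\in H$.

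Disjoint compact sets can be separated by smooth functions, which proves part (a). The same argument for finitely many distinct points gives the linear independence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
We first estimate the tails $\bar k_J=\sum_{j\geq J}k_j$ for $J\geq1$. Since $(1-e^{-1})\bar k_J\leq1-k(1-1/J)$, we have $\bar k_J\lesssim J^{-1/2}$ by \eqref{eq:holder}. For $t\in(0,1]$, it follows that
\[
 \sqrt t\lesssim1-k(1-t)\leq t\sum_{j<J}jk_j+\bar k_J\leq t\sum_{j=1}^J\bar k_j+\bar k_J\lesssim t\sqrt J+\bar k_J .
\]
Taking $t$ equal to a small constant times $1/J$ gives $\bar k_J\gtrsim J^{-1/2}$.

Let $\delta_i$ be the distance from $x_i^+$ to the other training points and their antipodes. It is almost surely positive, and at most $\sqrt2$. Set $J_i=\lceil2\log(4n)/\delta_i^2\rceil$. Every other training point $x$ satisfies $|x^Tx_i^+|^{J_i}\leq e^{-J_i\delta_i^2/2}\leq1/(4n)$. Let $\psi_i$ be obtained from $\varphi(x_i^+)/\bar k_{J_i}$ by setting its components of degree less than $J_i$ to zero. Then
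\[
 \langle\psi_i,\varphi(x_i^+)\rangle=1,\qquad\|\psi_i\|^2=1/\bar k_{J_i}\lesssim\sqrt{\log n}/\delta_i .
\]
For any other training point $x$ and any $i'\neq i$, we also have
\[
 |\langle\psi_i,\varphi(x)\rangle|\leq\frac1{4n},\qquad|\langle\psi_i,\psi_{i'}\rangle|\leq\frac{\|\psi_i\|\,\|\psi_{i'}\|}{4n}.
\]
Set $g=\sum_i\psi_i$. The function $\langle g,\varphi\rangle$ is at least $3/4$ on the positives and at most $1/4$ on the negatives, and $\|g\|^2\leq\frac54\sum_i\|\psi_i\|^2$.

Let $\Lambda=\sqrt{2\|g\|}$ and $f=2\Lambda+2\langle g,\varphi\rangle/\Lambda$. Since $k_0>0$, we can write $f=\langle w,\varphi\rangle$ with $\|w\|^2\lesssim\|g\|$. We have $f\geq\Lambda$ everywhere and $f(x_i^+)-f(x_{ij}^-)\geq1/\Lambda$. So $f$ is positive and interpolates.

It remains to bound $\sum_i1/\delta_i$. The training points are independent given their classes, so Assumption~\ref{ass:data} gives $\Proba(\delta_i\leq t)\lesssim nt^p$. Since $p\geq1$, all the $\delta_i$ exceed $n^{-3}$ with probability $1-O(1/n)$, and
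\[
 \E\min(1/\delta_i,n^3)\lesssim n^{1/p}+\int_{n^{1/p}}^{n^3}ny^{-p}dy\lesssim n^{1/p}\log n .
\]
By Markov's inequality, $\|g\|^2\lesssim\xi^{-1}n^{1+1/p}\log^{3/2}n$ with probability at least $1-\xi-O(1/n)$.
\end{proof}

The proof of Proposition~\ref{prop:bias} uses twice a standard invariant cone argument, which we recall.

\begin{lemma}
\label{lem:growth}
Let $G(t)$ be a bounded continuous family of symmetric matrices such that $\sup_{0\leq h\leq1}\|G(t+h)-G(t)\|\to0$ as $t\to\infty$. Let $b_1<b_2$. Suppose that, for large $t$, $G(t)$ has no eigenvalue in $(b_1,b_2)$ and at least one in $[b_2,\infty)$. Then $\dot y=G(t)y$ has a solution with $\limsup_{t\to\infty}t^{-1}\log\|y(t)\|\geq b_2$.
\end{lemma}

\begin{proof}
For a large integer $j$, let $P_j$ be the spectral projector of $G(j)$ on $[b_2,\infty)$. Because of the gap, $P_j$ is a fixed continuous function of $G(j)$, so $P_{j+1}-P_j\to0$. The propagator from time $j$ to time $j+1$ is $e^{G(j)}+o(1)$. Hence $\|P_j^\perp y(j)\|\leq\|P_jy(j)\|$ implies
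\begin{align*}
 \|P_{j+1}y(j+1)\|&\geq(e^{b_2}-o(1))\|P_jy(j)\|,\\
 \|P_{j+1}^\perp y(j+1)\|&\leq(e^{b_1}+o(1))\|P_jy(j)\| .
\end{align*}
For large $j$, the condition $\|P_j^\perp y(j)\|\leq\|P_jy(j)\|$ is therefore preserved. It suffices to take $y(j_0)\neq0$ in the range of $P_{j_0}$, with $j_0$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Write $\mathcal L(F)=\Lhat(F\varphi)$ and $\gamma_a=\langle M_a,F^TF\rangle$. The flow is
\[
 \dot F=FG,\qquad G=2\sum_a\alpha_aM_a,\qquad\alpha_{ij}=\frac{e^{-\gamma_{ij}}}{1+\sum_{j'}e^{-\gamma_{ij'}}},
\]
and $\|G\|\leq4n$. We have $\int_0^\infty\|\dot F\|^2dt\leq\mathcal L(F_0)$, so $\|F_t\|\leq\|F_0\|+\sqrt{t\mathcal L(F_0)}$. Since $F_0^T$ is onto $H_X$, every solution of $\dot y=Gy$ in $H_X$ has the form $y=F_t^Te$ with $e\in\R^d$. In particular,
\begin{equation}
\label{eq:dominate}
 \sup_{t\geq0}\|y(t)\|/\|F_t\|<\infty .
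\end{equation}

\emph{Step 1: the loss tends to zero.} The Hessian $\mathsf H$ of the loss with respect to the vector of margins satisfies $0\preceq\mathsf H\preceq I$, and $\dot\alpha=-\mathsf H\dot\gamma$. Therefore
\[
 \frac12\frac d{dt}\|\dot F\|^2=\langle\dot F,\dot FG\rangle+\dot\alpha^T\dot\gamma\leq4n\|\dot F\|^2-\|\dot\alpha\|^2 .
\]
As $\|\dot F\|^2$ is integrable, this shows that $\dot F\to0$ and $\int_0^\infty\|\dot\alpha\|^2dt<\infty$. So $G$ varies slowly in the sense of Lemma~\ref{lem:growth}.

The training features are linearly independent, so $\dot F\to0$ implies that the derivative of the loss with respect to each output of $f=F\varphi$ tends to zero. Let $\alpha_i=\sum_j\alpha_{ij}$. The derivatives at $x_i^+$ and $x_i$ are $-\alpha_if(x_i)$ and $-\sum_j\alpha_{ij}(f(x_i^+)-f(x_{ij}^-))$. Taking their inner product gives
\[
 \alpha_i\sum_j\alpha_{ij}\gamma_{ij}\to0 .
\]
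Whenever $\alpha_i\leq1/3$, all the $\gamma_{ij}$ are at least $\log2$, and the left side is at least $\alpha_i^2\log2$. By continuity, either $\alpha_i\to0$, or $\alpha_i>1/3$ for all large $t$.

Suppose that the set $\mathcal I$ of indices of the second kind is not empty. Then
\[
 G=\sum_{i\in\mathcal I}\big(\varphi(x_i)v_i^T+v_i\varphi(x_i)^T\big)+o(1),\qquad v_i=\sum_j\alpha_{ij}\big(\varphi(x_i^+)-\varphi(x_{ij}^-)\big).
\]
On the compact set of nonnegative weights with $1/3\leq\alpha_i\leq1$ for $i\in\mathcal I$, the $2|\mathcal I|$ vectors $\varphi(x_i),v_i$ are linearly independent. By Sylvester's law of inertia, the sum has exactly $|\mathcal I|$ positive eigenvalues. By compactness, they are all at least $3b$ for some $b>0$. Lemma~\ref{lem:growth} applies to $G$ with the gap $(b,2b)$, and gives a solution that grows exponentially. This contradicts \eqref{eq:dominate}. Hence every $\alpha_i$ tends to zero, and so does $\mathcal L=-\sum_i\log(1-\alpha_i)$.

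\emph{Step 2: the direction and the multipliers converge.} Expanding the product in
\[
 \mathcal E:=e^{\mathcal L}-1=\prod_i\Big(1+\sum_je^{-\gamma_{ij}}\Big)-1
\]
writes $\mathcal E$ as a finite sum of terms $e^{-q(F)}$, where each $q$ is a quadratic form. Up to a change of time with speed bounded above and below, $F_t$ is the gradient flow of $\mathcal E$, and $\mathcal E<1$ for large $t$ by Step~1.
For the gradient flow of an exponential loss with homogeneous polynomial predictors of a common degree, started at a loss below $1$, the following facts are known. First, $\|F_t\|\to\infty$, and the smoothed margin, here $-\log\mathcal E/\|F_t\|^2$, is nondecreasing \citep{lyu2020}. Second, $F_t/\|F_t\|$ and $\dot F_t/\|\dot F_t\|$ converge to the same limit $\bar F$ \citep[Theorems~3.1 and~4.1]{ji2020}. Since $\gamma_a\geq-\log\mathcal E$, the first fact gives $\bar\gamma:=\min_a\gamma_a(\bar F)>0$.

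Set $\lambda_a=2\alpha_a\|F\|/\|\dot F\|$, so that
\begin{equation}
\label{eq:kkt}
 \frac{\dot F}{\|\dot F\|}=\sum_a\lambda_a\frac F{\|F\|}M_a .
\end{equation}
The operators $\bar FM_a$ are linearly independent. Indeed, in the basis of the training features, $\varphi(x_{ij}^-)^T$ appears only in $\bar FM_{ij}$. Its coefficient there is $-\bar F\varphi(x_i)/2$, which is nonzero because $\gamma_{ij}(\bar F)>0$. So \eqref{eq:kkt} implies that $\lambda$ converges to some $\bar\lambda\geq0$, and that $\bar F=\bar F\bar G$ with $\bar G=\sum_a\bar\lambda_aM_a$.
For large $t$ we have $\lambda_a/\lambda_{a'}\leq2e^{\gamma_{a'}-\gamma_a}$. Since $\|F_t\|\to\infty$, this forces $\bar\lambda_a=0$ unless $\gamma_a(\bar F)=\bar\gamma$. Consequently,
\[
 1=\langle\bar F,\bar F\bar G\rangle=\bar\gamma\sum_a\bar\lambda_a .
\]

\emph{Step 3: the limit is globally optimal.} Use the time $s$ defined by $ds=\|\dot F\|\,dt/\|F\|$. Then $dF/ds=F\sum_a\lambda_aM_a$ and $d\log\|F\|/ds\leq1$. In particular, $s\to\infty$ and $e^{-s}\|F\|$ is bounded. If $\bar G$ had an eigenvalue larger than $1$, Lemma~\ref{lem:growth} would apply in the time $s$ with some $b_2>b_1>1$, and this would contradict \eqref{eq:dominate}. Hence $\bar G\preceq I$.

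Thus $\bar\lambda$ is feasible in \eqref{eq:dual} with value $1/\bar\gamma$, and $\bar F^T\bar F/\bar\gamma$ is feasible in \eqref{eq:primal} with the same value. Both are optimal, and $V=1/\bar\gamma$.
\end{proof}

To pass to finite networks, we use two known facts about the limit $m\to\infty$ with $d$ and $L$ fixed. Write $\theta=\theta_0+\sqrt{2d/(Lm)}\,\vartheta$, where $\theta_0$ is the initialization. Let $f_\vartheta$ be the network, and let $J_\vartheta(x)$ be its Jacobian with respect to $\vartheta$, as computed by backpropagation. For fixed unit vectors $x,x'$ and fixed $R$, the following limits hold in probability.
\begin{enumerate}
\item[(N1)] At initialization, $h_L(x)^Th_L(x')\to\Sigma_L(x^Tx')$ and $J_0(x)J_0(x')^T\to k(x^Tx')I_d$ \citep{jacot2018,arora2019,yang2020}.
\item[(N2)] Uniformly over $\|\vartheta\|\leq R$, both $J_\vartheta(x)-J_0(x)$ and $f_\vartheta(x)-f_0(x)-J_0(x)\vartheta$ tend to zero in norm. This is Theorem~5(a,b) of \citet{allen2019}, applied to each output with a radius of order $m^{-1/2}$.
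\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $n$, with probability at least $1-\xi$, the conclusion of Theorem~\ref{thm:stat} holds, that of Lemma~\ref{lem:cost} holds with $\xi/2$, and the training set contains a collision. Almost surely, the training points lie in the supports of their classes, and no two are equal or antipodal. Fix such a training set, and let $X$ be its set of points. Since $\beta=1/p$, we have $r\leq C\sqrt n\log n$ and $\eta/2=p/(4p+4)$. Every solution $K$ of \eqref{eq:primal} therefore satisfies
\begin{equation}
\label{eq:rate}
 \cR(K)\leq C\,n^{-\frac p{4p+4}}\log^5n,
\end{equation}
where $C$ may change from line to line. Below, probabilities are over the initialization.

\emph{Initialization.} Let $F_0:H_X\to\R^d$ be the linear map such that $F_0\varphi=f_0$ on $X$, which exists by Lemma~\ref{lem:kernel}. Let $F_t$ be the gradient flow started there. Given the hidden layers, the $d$ coordinates of $(f_0(x))_{x\in X}$ are independent centered Gaussian vectors. By (N1), their covariance converges to $(\Sigma_L(x^Tx')/d)_{x,x'\in X}$. This matrix is positive definite. Indeed, $\Sigma_L$ has nonnegative coefficients, infinitely many of which are positive, and the positive semidefinite matrices $((x^Tx')^j)_{x,x'\in X}$ tend to the identity as $j\to\infty$.
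So the law of $F_0$ converges in total variation to a nondegenerate Gaussian law. Since $d\geq|X|$, the map $F_0$ is almost surely injective under this law.

\emph{Fixed time.} We claim that, for fixed $T$ and $x$, the encoder at time $T$ satisfies
\begin{equation}
\label{eq:lazy}
 f(x)=f_0(x)+(F_T-F_0)\varphi(x)+o_{\Proba}(1)\qquad\text{as }m\to\infty,\ \nu\to0 .
\end{equation}
In the variable $\vartheta$, the algorithm is gradient descent with step $\nu$. By (N2), on any fixed ball, its vector field differs uniformly by $o_{\Proba}(1)$ from the negative gradient of $\vartheta\mapsto\Lhat(f_0+J_0\vartheta)$. On such a ball, this gradient is bounded and Lipschitz with constants $O_{\Proba}(1)$, by (N1). Up to time $T$, its flow stays within distance $(T\Lhat(f_0))^{1/2}=O_{\Proba}(1)$ of the origin. By Gr\"onwall's inequality, the iterates remain in a slightly larger ball and end within $o_{\Proba}(1)$ of this flow.
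On $X\cup\{x\}$, the outputs of this flow solve the same differential equation as $f_0+(F_t-F_0)\varphi$, except that the kernel $J_0J_0^T$ replaces $kI_d$. So (N1), (N2) and a second use of Gr\"onwall's inequality give \eqref{eq:lazy}.

\emph{Large time.} All remaining limits are in probability, taken first as $m\to\infty$ and $\nu\to0$, and then as $T\to\infty$. Proposition~\ref{prop:bias} and the convergence in total variation give
\[
 \Lhat(F_T\varphi)\to0,\qquad\|F_T\|\to\infty,\qquad F_T/\|F_T\|-\bar F\to0 .
\]
By \eqref{eq:lazy}, $\Lhat(f)\to0$, which is the first claim.

Set $\bar f=\sqrt V\bar F\varphi$ and $\tilde f=\sqrt Vf/\|F_T\|$. Since $f_0(x)$ and $F_0$ are bounded in probability, \eqref{eq:lazy} gives $\tilde f(x)-\bar f(x)\to0$ for every $x$. As $\|\bar f(x)\|\leq\sqrt V$, Fubini's theorem and dominated convergence yield
\begin{equation}
\label{eq:close}
 P_{cc'}\big(|\gamma_{\tilde f}-\gamma_{\bar f}|>1/4\big)\to0\qquad\text{for all }c,c'\in\cC .
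\end{equation}
The margins of $f$ and $\tilde f$ have the same sign, so \eqref{eq:union} and \eqref{eq:close} give $\Err(f)\leq\cR(\bar f)+o_{\Proba}(1)$. By Proposition~\ref{prop:bias}, the bound \eqref{eq:rate} applies to $\bar f$. This proves the third claim, after doubling $C$.

Finally, let $(x,x^+,x^-)$ be a training collision, in class $c$. Since $\bar f$ interpolates, we have $\gamma_{\bar f}(x,x^-,x^+)\leq-1$. The map $\varphi$ is continuous and $\|\bar F\|=1$. So this exchanged triplet has a neighborhood $\mathcal O$, independent of the initialization, on which $\gamma_{\bar f}\leq-1/2$. It lies in the support of $P_{cc}$, hence $P_{cc}(\mathcal O)>0$. By \eqref{eq:close}, with probability tending to one, $\gamma_{\tilde f}\leq-1/4$ on a set of measure at least $P_{cc}(\mathcal O)/2$. The loss of a tuple is nonnegative and at least the opposite of its first margin, so
\[
 \Lun(f)\geq\rho(c)^2\,\frac{P_{cc}(\mathcal O)}2\,\frac{\|F_T\|^2}{4V}\to\infty .
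\]
This proves the second claim.
\end{proof}

\end{document}
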